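# COMMON TORIC COORDINATES FOR BINARY TREE MODELS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree cumulants of Zwiernik and Smith are polynomial coordinates in which the binary general Markov model on a trivalent tree has a monomial parametrization. They depend on the tree, and their degree is the number $n$ of leaves. We determine how far each of these features can be improved for $n\ge4$. The largest number of trivalent trees whose models are toric in one polynomial coordinate system is the Fibonacci number $F_{n-1}$. The upper bound holds even for formal coordinates at a product distribution, and it is attained by signed sums of products of tree cumulants. For a single trivalent tree, the least degree of a toric polynomial coordinate system equals the number of cherries.

*Key words and phrases.* General Markov models, tree cumulants, toric varieties, phylogenetic invariants, nearest neighbour interchange, weakly compatible splits.

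## 1. Introduction

A statistical model is much easier to analyse once it has a monomial parametrization. For group-based phylogenetic models the discrete Fourier transform provides one [4][15]. This transform is linear and is the same for every tree. Different trees can therefore be compared in one coordinate system, as in the identifiability results for two-tree mixtures in [1].

For the general Markov model with binary variables, Zwiernik and Smith [18][19] obtained a monomial parametrization by means of tree cumulants. These are polynomials of degree up to $n$, built from a poset which depends on the tree. As noted in [18], classical cumulants involve no such choice. It is natural to ask whether the dependence on the tree belongs to the models or only to the construction. Some of it can be removed.

**Example 1.** Write $\mu_I$ for the central moments of four binary variables. Tree cumulants of order two and three are central moments. The fourth order tree cumulant is $\mu_{1234}-\mu_{12}\mu_{34}$ for the tree $12|34$ and $\mu_{1234}-\mu_{14}\mu_{23}$ for the tree $14|23$. On the first model $\mu_{13}\mu_{24}=\mu_{14}\mu_{23}$, and on the second $\mu_{13}\mu_{24}=\mu_{12}\mu_{34}$. Hence the single polynomial
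$$\mu_{1234}-\mu_{12}\mu_{34}+\mu_{13}\mu_{24}-\mu_{14}\mu_{23}$$
agrees on each model with that model's own tree cumulant.

We extend this example to a coordinate system which serves $F_{n-1}$ trivalent trees with $n\ge 4$ leaves, and prove that no polynomial coordinate system serves more. Since there are $(2n-5)!!$ trees, superexponentially many systems are needed to do what the Fourier transform does for group-based models. For ten leaves the best system serves 34 of the 2,027,025 trees. We also show that for one tree the degree $n$ can be lowered to the number of cherries and no further.

Tree cumulants have been generalized in several directions. Zwiernik [17] allowed other partition lattices. Sturmfels and Zwiernik [16] and Michałek, Oeding and Zwiernik [11] used cumulants to find toric structures on tangential and secant varieties. Ciliberto et al. [3] placed these maps among Cremona transformations. These constructions treat one variety at a time. The obstructions to toricity in [7][9] concern linear changes of coordinates. For arbitrary birational changes a single rational variety of codimension at least two presents no obstruction [10], so some regularity must be assumed. To our knowledge neither of our two extremal values has been determined in the literature.

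Several ingredients have earlier sources. The correction in Example 1 is a Pfaffian, as in the boundary correlations of planar Ising models [6]. One of our two forbidden configurations is the failure of weak compatibility in the sense of Bandelt and Dress [2]. Our counting argument follows the pattern of the deletion proof of Sauer's lemma [12]. The use of independent copies to express cumulants goes back at least to Good [5].

Section 2 fixes notation and states the theorems. The common coordinates are constructed in Section 3. Section 4 derives two forbidden configurations, on four and five leaves, and Section 5 shows that they alone force the Fibonacci bound. Section 6 treats the degree, and Section 7 lists what remains open.

## 2. Tree models and toric coordinates

### 2.1. Trees

Unless stated otherwise, trees have labelled leaves and are *trivalent*, meaning that every inner node has degree three. For a set $I$ of leaves, $T(I)$ is the subtree spanned by $I$. The *restriction* $T|I$ is obtained from it by suppressing nodes of degree two. Each edge induces a *split* $A|B$ of the leaves. A *cherry* is a pair of leaves with a common neighbour, and a *caterpillar* is a tree with exactly two cherries. We write $ab|c|de$ for the five-leaf tree with cherries $ab$ and $de$.

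We use three standard facts [13, Chapters 3 and 6].

- A tree is determined by its restrictions to the four-element sets containing a fixed leaf.
- A tree with a given split $A|B$ is determined by its restrictions to $A\cup\{b\}$ and $B\cup\{a\}$, for any $a\in A$ and $b\in B$.
- Say that two splits *cross* if all four intersections of their sides are nonempty. Pairwise non-crossing splits of a set $X$ are the splits of an $X$-tree. This is a tree with arbitrary degrees and with the elements of $X$ placed on its nodes, so that every node of degree at most two is occupied.

### 2.2. Tree cumulants

Let $\mathbb A$ be the affine space of complex tables $(p_\alpha)_{\alpha\in\{0,1\}^n}$ with sum one, and let $N=2^n-1$. Expectations are defined on $\mathbb A$ by the usual formulas. The moments $\lambda_I=\mathbb E\prod_{i\in I}X_i$, for $\emptyset\ne I\subseteq[n]$, are affine coordinates. The central moments are $\mu_I=\mathbb E\prod_{i\in I}(X_i-\lambda_i)$. A *product point* is a point where $\mu_I=0$ for all $|I|\ge2$.

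Let $\Pi_T(I)$ be the set of partitions of $I$ into blocks of size at least two which span pairwise disjoint subtrees of $T$. The tree cumulants $\kappa_I=\kappa_I^T$, for $|I|\ge2$, are determined recursively by
$$\mu_I=\sum_{\pi\in\Pi_T(I)}\prod_{B\in\pi}\kappa_B \tag{1}$$
(see [18, Lemma 12]). Together with the means $\lambda_i$ they are coordinates on $\mathbb A$.

The general Markov model on $T$ consists of the leaf distributions of binary Markov processes on $T$. Let $V_T\subseteq\mathbb A$ be its Zariski closure and $J_T$ its ideal. For a process with nondegenerate variables, let $Z_v$ be the variable at the inner node $v$, standardized to mean zero and variance one. Put $s_v=\mathbb EZ_v^3$. Put $\rho_e=\mathbb EZ_uZ_v$ for an inner edge $e=uv$, and $\rho_e=\rho_i=\mathbb EZ_vX_i$ for a pendant edge $e=vi$. In these parameters the formula of Zwiernik and Smith [18, Proposition 13] reads
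$$\kappa_I=\prod_{e\in T(I)}\rho_e\prod_{v:\ \deg_{T(I)}v=3}s_v. \tag{2}$$
The parameters $(\lambda_i,\rho_e,s_v)$ range over a set with nonempty interior. So $V_T$ is the closure of the set of points given by (2) with arbitrary complex parameters.

A second parametrization is convenient. A system of *node weights* assigns a number $t_v(E)$ to every inner node $v$ and every set $E$ of two or three edges at $v$. With arbitrary means it defines the point
$$\kappa_I=\prod_{v\text{ inner node of }T(I)}t_v(\text{edges of }T(I)\text{ at }v). \tag{3}$$

**Lemma 2.** *Every point of the form (2) is of the form (3), and every point of the form (3) lies in $V_T$. Moreover:*

*(a) $J_T$ is prime. It is generated by homogeneous polynomials of degree at least two in the $\kappa_I$ alone, which are also homogeneous for the multigrading $\deg\kappa_I=\sum_{i\in I}e_i\in\mathbb Z^n$.*

*(b) If $e$ induces the split $A|B$, the matrix $N_e=[\kappa_{I\cup J}]$, with $\emptyset\ne I\subseteq A$ and $\emptyset\ne J\subseteq B$, has rank at most one on $V_T$.*

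*(c) $V_T$ contains the line through any two product points.*

*Proof.* Given (2), let $x_e=\rho_e$ for pendant edges and $x_e=\sqrt{\rho_e}$ for inner edges, and put $t_v(E)=s_v^{|E|-2}\prod_{e\in E}x_e$. Conversely, four nonzero weights at $v$ can be written as $s_v^{|E|-2}\prod_{e\in E}x_{v,e}$. Taking $\rho_e$ to be the product of $x_{v,e}$ over the inner ends $v$ of $e$ gives (2). Zero weights follow by continuity.

In (2) the means are free and the monomials are distinct. Rescaling the $\rho_i$ gives the multigrading. Multiplying every pendant $\rho_i$ by $\tau$ and every $s_v$ by $\tau^{-1}$ multiplies every $\kappa_I$ by $\tau^2$. This proves (a). Part (b) is immediate from (3). For (c), take all inner variables equal, which gives every mixture of two product distributions, and pass to the Zariski closure. □

### 2.3. The main theorem

**Definition 3.** A *polynomial coordinate system* is a polynomial map $z=(z_1,\dots,z_N):\mathbb A\to\mathbb C^N$ with a polynomial inverse. Its *degree* is $\max_j\deg z_j$. It is *toric for $T$* if $J_T$ is generated by binomials $z^u-\gamma z^v$ with $\gamma\in\mathbb C$.

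Let $\mathcal O$ be the ring of formal power series at a point $o\in\mathbb A$. A *local coordinate system* at $o$ consists of $z_1,\dots,z_N\in\mathcal O$ with linearly independent differentials at $o$. The $z_j$ need not vanish at $o$. The system is *toric for $T$* if $J_T\mathcal O$ is generated by binomials in $z$.

A polynomial system in which $V_T$ has a monomial parametrization is toric for $T$ [14, Lemma 4.1]. A toric polynomial system is a toric local system at every point. Let $F_0=0$, $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 4.** *Let $n\ge4$.*

*(i) Some polynomial coordinate system is toric for $F_{n-1}$ distinct trivalent trees on $[n]$.*

*(ii) No local coordinate system at a product point, and hence no polynomial coordinate system, is toric for more than $F_{n-1}$ trivalent trees on $[n]$.*

For a single tree we have the following complement.

**Theorem 5.** *Let $T$ be a trivalent tree with $n\ge4$ leaves and $c$ cherries. The least degree of a polynomial coordinate system which is toric for $T$ is $c$.*

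## 3. Cumulants shared by many trees

Fix a tree $T$. For each inner edge $e$, name the adjacent edges $a,b$ at one end and $c,d$ at the other. The *interchange* at $e$ reattaches them so that $a,d$ meet at one end and $b,c$ at the other.

A *matching* is a set of inner edges with no common ends. For a matching $S$, let $T_S$ be the result of the interchanges at all edges of $S$. The split of an inner edge $e$ of $T$ survives in $T_S$ exactly when $e\notin S$. So the trees $T_S$ are distinct.

Call $e$ *full in $I$* if $T(I)$ contains all four edges adjacent to $e$. Let $M$ be a matching of edges full in $I$, and let $\varepsilon\in\{\pm1\}^M$. In $T(I)$ delete each $e\in M$ together with its two ends. Then splice $a$ to $c$ and $b$ to $d$ if $\varepsilon_e=1$, and splice $a$ to $d$ and $b$ to $c$ if $\varepsilon_e=-1$. The result is a forest with $|M|+1$ components. Their leaf sets form a partition $\pi(I,M,\varepsilon)$ of $I$ into blocks of size at least two. Define
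$$K_I=\sum_{M}\ \sum_{\varepsilon\in\{\pm1\}^M}\ \prod_{e\in M}\varepsilon_e\prod_{B\in\pi(I,M,\varepsilon)}\kappa^T_B. \tag{4}$$
The term with $M=\emptyset$ is $\kappa^T_I$, and all other terms involve proper subsets of $I$. Hence $(\lambda_i,K_I)$ is a polynomial coordinate system. For $n=4$ it is the system of Example 1.

**Proposition 6.** *For every matching $S$ and every $I$ with $|I|\ge2$, we have $K_I=\kappa_I^{T_S}$ on $V_{T_S}$.*

*Proof.* It suffices to consider a point given by node weights on $T_S$. Extend the weights by $t_v(\emptyset)=1$ and by $t_v(E)=0$ for $|E|=1$. We first compute the cumulants $\kappa^T_B$ of this point.

In a tree with arbitrary degrees, call a set of edges an *$I$-forest* if its pendant edges are exactly those of $I$ and it meets no inner node in exactly one edge. In a trivalent tree the $I$-forests correspond to the partitions in (1). So $\mu_I$ is the sum, over the $I$-forests of $T_S$, of the product of the node weights.

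Contracting $S$ in $T_S$ or in $T$ gives the same tree $\bar T$, in which each $e\in S$ has become a node of degree four. For $E\subseteq\{a,b,c,d\}$, let $m_e(E)$ be the product of the weights at the two ends of $e$ in $T_S$, summed over the presence and absence of $e$. Then $\mu_I$ is the corresponding sum over the $I$-forests of $\bar T$, with weights $m_e$ at the new nodes. Since $a,d$ meet at one end of $e$ in $T_S$,
$$m_e(ab)m_e(cd)=m_e(ac)m_e(bd),\qquad m_e(abcd)=w_e+m_e(ad)m_e(bc), \tag{5}$$
where $w_e$ is the product of the two three-edge weights.

Put $k_e(abcd)=m_e(abcd)-m_e(ab)m_e(cd)$, and $k_e(E)=m_e(E)$ otherwise. Let $k_B$ be the product of the weights $t_v$ and $k_e$ over the inner nodes of $\bar T(B)$. When an $I$-forest of $\bar T$ is lifted to $T$, the presence or absence of $e\in S$ is forced unless $a,b,c,d$ are all present. In that case the two lifts correspond to the two terms of
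$$m_e(abcd)=k_e(abcd)+k_e(ab)k_e(cd).$$
Therefore $\mu_I=\sum_{\pi\in\Pi_T(I)}\prod_{B\in\pi}k_B$ for all $I$, and (1) gives
$$\kappa_B^T=k_B. \tag{6}$$

By (3), $\kappa_I^{T_S}$ is obtained from the product $k_I$ by replacing each factor $k_e(abcd)$ with $w_e$. By (5),
$$w_e=k_e(abcd)+k_e(ac)k_e(bd)-k_e(ad)k_e(bc).$$
Expanding and using (6), we find that $\kappa_I^{T_S}$ is the part of the sum (4) with $M\subseteq S$.

It remains to show that a matching $M\not\subseteq S$ contributes zero. Choose $e\in M\setminus S$ and fix the signs on $M\setminus\{e\}$. Each of the other splicings takes place inside one of the four branches at $e$. After they have been made, the component containing $e$ has nonempty leaf sets $A,B,C,D$ in these four branches. The sum over $\varepsilon_e$ therefore has the factor
$$k_{A\cup C}\,k_{B\cup D}-k_{A\cup D}\,k_{B\cup C}.$$
Since $e$ is an edge of $\bar T$, for nonempty sets $P,Q$ on opposite sides of $e$ the number $k_{P\cup Q}$ is a function of $P$ times a function of $Q$. So this factor vanishes. □

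## 4. Two forbidden configurations

### 4.1. Binomials at a product point

Let $n\ge4$ and let $o$ be a product point. Put $\nu_i=\lambda_i-\lambda_i(o)$. Then $\mathcal O=\mathbb C[[\nu_i,\mu_I]]=\mathbb C[[\nu_i,\kappa_I]]$, with maximal ideal $\mathfrak m$. For a local coordinate system $z$ at $o$, let $\Lambda=\{j:z_j(o)=0\}$. This set does not refer to any tree.

**Lemma 7.** *Every nonzero binomial $z^u-\gamma z^v$ in $J_T\mathcal O$ is the product of a monomial and a binomial in $J_T\mathcal O$ whose two terms have the same degree $d\ge2$ in the variables $z_j$, $j\in\Lambda$.*

*Proof.* By Lemma 2(a), $J_T\mathcal O$ consists of the series in $(\nu,\kappa)$ whose homogeneous components lie in $J_T$. It is therefore prime and contained in $\mathfrak m^2$.

The product points form an irreducible variety which affinely spans $\mathbb A$. So there is a product point $q$ with $dz_j(q-o)\ne0$ for all $j$. Restriction to the line $o+t(q-o)$ is a homomorphism $\mathcal O\to\mathbb C[[t]]$, and it kills $J_T\mathcal O$ by Lemma 2(c). The image of $z_j$ has order one if $j\in\Lambda$ and order zero otherwise.

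In particular $J_T\mathcal O$ contains no monomial, so $\gamma\neq0$ and $u\ne v$. By primality we may cancel common factors and assume that $u$ and $v$ have disjoint supports. Comparing orders on the line shows that the two terms have the same degree $d$ in the variables indexed by $\Lambda$.

If $d=0$, the differential of the binomial at $o$ is
$$z^u(o)\sum_{j\notin\Lambda}(u_j-v_j)\,\frac{dz_j}{z_j(o)}\ne0.$$
If $d=1$, it is a nontrivial combination of two different $dz_j$. Both cases contradict $J_T\mathcal O\subseteq\mathfrak m^2$. □

### 4.2. An interpolation condition

For a set $I$ of four or five leaves, put
$$R^T_I=\sum\mu_A\mu_B,$$
where the sum is over the splits $A|B$ induced by inner edges of $T|I$. By (1), $\kappa^T_I=\mu_I-R_I^T$.

**Proposition 8.** *Suppose that a local coordinate system at a product point is toric for every tree in a family $\mathcal F$. Let $|I|\in\{4,5\}$, and suppose that the trees $T|I$, $T\in\mathcal F$, have no common cherry. Then there is a linear combination $Q_I$ of the products $\mu_A\mu_{I\setminus A}$, with $A\subset I$ and $|A|=2$, such that $Q_I=R_I^T$ on $V_T$ for every $T\in\mathcal F$.*

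*Proof.* Consider the derivation $\xi=\sum_{j\in\Lambda}z_j\,\partial/\partial z_j$ of $\mathcal O$. By Lemma 7, for every $T\in\mathcal F$,
$$\xi(J_T\mathcal O)\subseteq J_T\mathcal O\qquad\text{and}\qquad J_T\mathcal O\subseteq(z_j:j\in\Lambda)^2. \tag{7}$$
Let $W\subseteq\mathfrak m/\mathfrak m^2$ be the span of the $dz_j$, $j\in\Lambda$. The derivation $\xi$ acts on $W$ as the identity.

Let $B\subseteq I$ with $|B|\ge2$. There is $T\in\mathcal F$ in which $B$ is not a cherry, so $B$ meets both sides of an inner edge $e$ of $T$. Then $\kappa^T_B$ occurs in a $2\times2$ minor of $N_e$. By (7), the class of this minor in $\mathfrak m^2/\mathfrak m^3$ lies in $\operatorname{Sym}^2W$. It is a nondegenerate quadratic form in the four independent differentials of its entries, so all four lie in $W$. Since $d\kappa_B^T=d\mu_B$ at $o$, we obtain
$$\xi\mu_B\equiv\mu_B\pmod{\mathfrak m^2}. \tag{8}$$

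Give $\nu_i$ the multidegree $e_i$, and $\mu_B$ the multidegree $\sum_{i\in B}e_i$. By (1) this extends the multigrading of Lemma 2 for every tree. For a multihomogeneous polynomial $f$ in the central moments, obtain $Df$ by taking the component of $\xi f$ with the multidegree of $f$ and then setting $\nu=0$. This defines a derivation $D$ of $\mathbb C[\mu]$. By (7) and Lemma 2(a), it preserves $J_T\cap\mathbb C[\mu]$ for every $T\in\mathcal F$.

A set of size two or three has no partition into several blocks of size at least two. So (8) gives
$$D\mu_B=\mu_B\quad(B\subset I,\ |B|\in\{2,3\}),\qquad D\mu_I=\mu_I+Q_I,$$
where $Q_I$ has the stated form and does not depend on a tree.

Fix $T\in\mathcal F$ and choose leaves $h,l$ from the two different cherries of $T|I$. By (2),
$$\kappa_I^T\,\mu_{hl}^{|I|-3}=\prod_{i\in I\setminus\{h,l\}}\mu_{hil}\qquad\text{on }V_T.$$
Apply $D$ and cancel the power of $\mu_{hl}$. This gives $D\kappa_I^T=\kappa_I^T$ on $V_T$. As $DR_I^T=2R_I^T$, the last equation says that $\mu_I+Q_I-2R_I^T=\mu_I-R_I^T$ on $V_T$. □

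### 4.3. Admissible families

Given a cyclic order on five leaves, let $[x]$ be the tree with middle leaf $x$ whose cherries are consecutive pairs. For the order $(1,2,3,4,5)$ we have
$$[1]=45|1|23,\qquad[2]=51|2|34,\qquad[3]=12|3|45. \tag{9}$$

**Definition 9.** A family of trees with a common leaf set is *admissible* if the restrictions of its members contain neither of the following configurations:

- **(Q)** all three trees on some four leaves;
- **(P)** three trees $[x],[y],[z]$, where $x,y,z$ are consecutive in some cyclic order on five leaves.

Subfamilies and restrictions of admissible families are admissible.

**Corollary 10.** *If a local coordinate system at a product point is toric for all trees in $\mathcal F$, then $\mathcal F$ is admissible.*

*Proof.* Neither configuration has a common cherry, so Proposition 8 applies to both.

For (Q), write $Q_I=\gamma_1\mu_{12}\mu_{34}+\gamma_2\mu_{13}\mu_{24}+\gamma_3\mu_{14}\mu_{23}$. If $T|I=12|34$, then under (2) the last two products become the same monomial and the first becomes a different one. Hence $\gamma_1=1$ and $\gamma_2+\gamma_3=0$. The other two trees force $\gamma_2=\gamma_3=1$, a contradiction.

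For (P), write $Q_I=\sum\gamma_{ij}\,\mu_{ij}\mu_{I\setminus\{i,j\}}$, summed over unordered pairs. Suppose $T|I=12|3|45$. Let $u,v,w$ be the three inner nodes of $T|I$ in order. Let $x$ and $y$ be the products of the $\rho_e$ along the paths from $u$ to $v$ and from $v$ to $w$. Up to a common factor, (2) gives the following values.

| $ij$ | $12$ | $45$ | $13,\ 23$ | $34,\ 35$ | $14,\ 15,\ 24,\ 25$ |
|---|---|---|---|---|---|
| $\mu_{ij}\mu_{I\setminus\{i,j\}}$ | $ys_w$ | $xs_u$ | $x^2ys_w$ | $xy^2s_u$ | $x^2y^2s_v$ |

The five monomials are distinct, so
$$\gamma_{12}=\gamma_{45}=1,\qquad\gamma_{13}+\gamma_{23}=\gamma_{34}+\gamma_{35}=0,\qquad\gamma_{14}+\gamma_{15}+\gamma_{24}+\gamma_{25}=0. \tag{10}$$
Now impose the corresponding equations for all three trees in (9). Those of the first kind give $\gamma_{ij}=1$ for all five consecutive pairs. Those of the second kind then give $\gamma_{ij}=-1$ for the other five pairs. The last sum in (10) equals $-2$, a contradiction. □

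## 5. Proof of the main theorem

It remains to bound the size of an admissible family. We begin with two structural lemmas.

**Lemma 11.** *Let $\mathcal H$ be an admissible family on $\{r,a,b,c,d\}$.*

*(i) If $\mathcal H$ contains $ab|r|cd$, a tree with cherry $ra$ and a tree with cherry $rd$, then the last two are $ra|b|cd$ and $ab|c|rd$.*

*(ii) There is at most one tree on $\{a,b,c,d\}$ for which attaching $r$ to the pendant edge of $a$, and attaching it to the pendant edge of $d$, both give members of $\mathcal H$.*

*Proof.* In the cyclic order $(r,a,b,c,d)$,
$$[r]=ab|r|cd,\quad[a]=rd|a|bc,\quad[b]=ra|b|cd,\quad[c]=ab|c|rd,\quad[d]=ra|d|bc.$$

(i) The tree with cherry $ra$ cannot be $ra|c|bd$, since this would give (Q) on $\{r,b,c,d\}$. So it is $[b]$ or $[d]$. Symmetrically, the tree with cherry $rd$ is $[c]$ or $[a]$. Every choice except $[b],[c]$ forms (P) with $[r]$.

(ii) The trees $ab|cd$ and $ad|bc$ together produce $[a],[b],[c],[d]$, which contain (P). Exchanging $b$ and $c$ excludes the pair $ac|bd$, $ad|bc$. The pair $ab|cd$, $ac|bd$ produces (Q) on $\{r,a,b,c\}$. □

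**Lemma 12.** *Let $\mathcal S$ be a nonempty set of splits of $X$. Suppose that there are no three elements each of which is separated from the other two by a member of $\mathcal S$. Then either $\mathcal S$ consists of two crossing splits, or there is a partition of $X$ into nonempty sets $B_0,\dots,B_k$ such that $\mathcal S$ consists of the splits*
$$\sigma_j=B_0\cup\dots\cup B_{j-1}\ \big|\ B_j\cup\dots\cup B_k,\qquad1\le j\le k.$$

*Proof.* If no two members cross, they are the splits of an $X$-tree. A node of degree at least three would give a forbidden triple, so this tree is a path.

Otherwise $\mathcal S$ contains $A_1\cup A_2|A_3\cup A_4$ and $A_2\cup A_3|A_4\cup A_1$ with all $A_i$ nonempty. Choose $x_i\in A_i$, with indices modulo four. In the triple $x_{i-1},x_i,x_{i+1}$, each outer element is separated from the other two. So no member of $\mathcal S$ separates $x_i$ from both its neighbours.

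View a member of $\mathcal S$ as a two-colouring. On $x_1,\dots,x_4$ it is then either constant or agrees with one of the two given splits. In particular each colour occurs an even number of times. Replacing one $x_i$ by another element of $A_i$ therefore cannot change its colour. So the member is one of the two given splits. □

We will use the identities, valid for $p,q\ge1$,
$$F_{p+q-1}=F_pF_q+F_{p-1}F_{q-1},\qquad F_{p+q}=F_pF_q+F_{p-1}F_q+F_pF_{q-1}. \tag{11}$$

**Proposition 13.** *An admissible family on $n\ge2$ leaves has at most $F_{n-1}$ members.*

*Proof.* We use induction on $n$, the cases $n\le3$ being trivial. Let $\mathcal F$ be a nonempty admissible family. Fix a leaf $r$ and let $X$ be the set of the other leaves. The *top split* of $T\in\mathcal F$ is the split of $X$ into the two branches at the neighbour of $r$. The tree $T$ is recovered from $T|X$ by attaching $r$ to the edge with this split. Since (Q) is excluded, Lemma 12 applies to the set of top splits.

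Suppose first that there are just two top splits and that they cross. Each has sides $A,B$ of sizes $p,q\ge2$ with $p+q=n-1$. A tree with this top split is determined by its restrictions to $A\cup\{r\}$ and $B\cup\{r\}$. So there are at most $F_pF_q$ such trees. Since $2F_{p-1}\ge F_p$ and $2F_{q-1}\ge F_q$, (11) gives $F_pF_q\le F_{n-1}/2$, as required.

Now suppose the top splits are $\sigma_1,\dots,\sigma_k$ as in Lemma 12, and let $\mathcal G=\{T|X:T\in\mathcal F\}$. If $k=1$ then $|\mathcal F|=|\mathcal G|\le F_{n-2}$. Assume $k\ge2$.

*Step 1: every member of $\mathcal G$ has the splits $\sigma_2,\dots,\sigma_{k-1}$.* Let $T$ have top split $\sigma_i$ and let $2\le j\le k-1$. The case $i=j$ is clear, and by symmetry we may take $i<j$. Choose any
$$a\in B_0\cup\dots\cup B_{i-1},\quad b\in B_i\cup\dots\cup B_{j-1},\quad c\in B_j\cup\dots\cup B_{k-1},\quad d\in B_k.$$
Apply Lemma 11(i) to the restrictions of $T$ and of two trees with top splits $\sigma_j$ and $\sigma_k$. It shows that $T$ restricts to $ra|b|cd$.

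Root $T$ at $r$, and call the set of leaves below a node a clade. We have shown that the smallest clade containing $c$ and $d$ lies in $B_j\cup\dots\cup B_k$. Take a maximal clade among those arising in this way. Since clades which meet are nested, it contains every possible $c$ and $d$. So it equals $B_j\cup\dots\cup B_k$, and $\sigma_j$ is a split of $T|X$.

*Step 2: a bound for $\mathcal G$.* Fix $a\in B_0$ and $d\in B_k$. For $1\le j\le k-1$ let $Y_j=B_j\cup\{a,d\}$, enlarged by $B_0$ if $j=1$ and by $B_k$ if $j=k-1$. Put $n_j=|Y_j|-1\ge2$. The sets $Y_j\setminus\{a,d\}$ partition $X\setminus\{a,d\}$, so
$$\sum_j(n_j-1)=n-3. \tag{12}$$
By Step 1, a member of $\mathcal G$ is determined by its restrictions to the $Y_j$. By induction $|\mathcal G|\le\prod_jF_{n_j}$.

*Step 3: trees with several extensions.* Call $i$ a *position* of $G\in\mathcal G$ if $G=T|X$ for some $T\in\mathcal F$ with top split $\sigma_i$. Let $\mathcal G_j$ consist of the trees having both a position $\le j$ and a position $>j$. A tree with $\ell$ positions lies in at least $\ell-1$ of these sets, so
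$$|\mathcal F|\le|\mathcal G|+\sum_{j=1}^{k-1}|\mathcal G_j|.$$

We claim that the members of $\mathcal G_j$ have at most $F_{n_j-1}$ different restrictions to $Y_j$. Let $b,c\in B_j$ be distinct. On $\{r,a,b,c,d\}$, a position $\le j$ puts $r$ on the pendant edge of $a$, and a position $>j$ puts it on that of $d$. By Lemma 11(ii), all members of $\mathcal G_j$ agree on $\{a,b,c,d\}$. A tree is determined by its four-leaf restrictions containing $a$. Hence, within $\mathcal G_j$, the restriction to $B_j\cup\{a,d\}$ is determined by the restriction to $B_j\cup\{a\}$. There are at most $F_{|B_j|}$ of these.

If $j=1$, every member of $\mathcal G_j$ has the split $\sigma_1$. Adding $B_0$ then multiplies the count by at most $F_{|B_0|}$, the bound for restrictions to $B_0\cup\{d\}$. Likewise, if $j=k-1$, adding $B_k$ multiplies it by at most $F_{|B_k|}$. The claim follows from $F_pF_q\le F_{p+q-1}$.

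*Step 4: summation.* Put
$$P_t=\prod_{j\le t}F_{n_j},\qquad S_t=P_t\Big(1+\sum_{j\le t}\frac{F_{n_j-1}}{F_{n_j}}\Big),\qquad M_t=2+\sum_{j\le t}(n_j-1).$$
Steps 2 and 3 give $|\mathcal F|\le S_{k-1}$. We show that $P_t\le F_{M_t-1}$ and $S_t\le F_{M_t}$. Both hold for $t=0$. If they hold for $t$ and $u=n_{t+1}$, then (11) gives
$$P_{t+1}\le F_uF_{M_t-1}\le F_{M_{t+1}-1},$$
$$S_{t+1}=F_uS_t+F_{u-1}P_t\le F_uF_{M_t}+F_{u-1}F_{M_t-1}=F_{M_{t+1}}.$$
Finally $M_{k-1}=n-1$ by (12). □

*Proof of Theorem 4.* Part (ii) follows from Corollary 10 and Proposition 13. For (i), let $T$ be a caterpillar. Its inner edges form a path on $n-2$ nodes, which has $F_{n-1}$ matchings $S$. By Proposition 6 and (2), each $V_{T_S}$ has a monomial parametrization in the coordinates $(\lambda_i,K_I)$. □

## 6. The least degree for one tree

Throughout this section $T$ has $n\ge4$ leaves and $c$ cherries. Theorem 5 is the combination of Propositions 14 and 15.

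### 6.1. A construction with independent copies

**Proposition 14.** *Some polynomial coordinate system of degree at most $c$ is toric for $T$.*

*Proof.* Call an inner node *deep* if it is adjacent to no leaf. The inner nodes form a tree with $c$ leaves and maximum degree at most three, so there are $c-2$ deep nodes. For every other inner node $v$, mark one adjacent leaf $i(v)$.

Let $|I|\ge2$. The tree $T(I)$ has $|I|-2$ nodes of degree three, so some $h\in I$ is not the marked leaf of any of them. Root $T(I)$ at $h$. Take independent copies $X^\alpha$ of $X$, where the label $\alpha$ is $1$, $2$ or a deep node. For each node $w\ne h$ of $T(I)$ define recursively
$$G_w(\alpha,\beta)=\begin{cases}X_w^\alpha-X_w^\beta,& w\text{ a leaf},\\ G_{w'}(\alpha,\beta),& w\text{ has the single child }w',\\ G_{w'}(\alpha,\beta)\,\big(X^\alpha_{i(w)}+X^\beta_{i(w)}\big),& w\text{ has children }w',\ i(w),\\ G_{w'}(\alpha,\beta)\,\big(G_{w''}(\alpha,w)+G_{w''}(\beta,w)\big),& w\text{ deep, with children }w',w''.\end{cases}$$
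Here $\alpha\ne\beta$ are labels other than $w$ and its descendants. With $w_0$ the neighbour of $h$, put
$$L_I=\tfrac12\,\mathbb E\big[(X_h^1-X_h^2)\,G_{w_0}(1,2)\big].$$

There are $c$ labels, so $L_I$ has degree at most $c$ in the moments $\lambda_B$. Every monomial of $G_w(\alpha,\beta)$ contains one copy of each leaf variable below $w$. By induction, the terms using only one label add up to $\prod X_i^\alpha-\prod X_i^\beta$. Thus $L_I$ is $\lambda_I$ plus a polynomial in moments of proper subsets of $I$, and $(\lambda_i,L_I)$ is a polynomial coordinate system.

Now evaluate $L_I$ at a generic Markov process, copying the hidden variables as well. Put $s'_v=s_v$ if $v$ is deep, and $s'_v=s_v+2\lambda_{i(v)}/\rho_{i(v)}$ otherwise. Let $v$ be the parent of $w$. We claim that
$$\mathbb E\big[G_w(\alpha,\beta)\mid Z_v^\alpha,Z_v^\beta\big]=g_w\,(Z_v^\alpha-Z_v^\beta).$$
Here $g_w$ is the product of the $\rho_e$ over $vw$ and all edges of $T(I)$ below $w$, times the product of the $s'_u$ over the degree three nodes of $T(I)$ at or below $w$.

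The claim follows by induction from the Markov property. Passing up an edge $e$ multiplies by $\rho_e$. A standardized binary variable satisfies $Z_w^2=1+s_wZ_w$, so
$$(Z_w^\alpha-Z_w^\beta)(Z_w^\alpha+Z_w^\beta)=s_w(Z_w^\alpha-Z_w^\beta).$$
In the last two cases of the recursion, the two factors are conditionally independent given $Z_w^\alpha,Z_w^\beta$. The second factor has conditional expectation $2\lambda_{i(w)}+\rho_{i(w)}(Z_w^\alpha+Z_w^\beta)$ in the third case. In the fourth case it has conditional expectation $g_{w''}(Z_w^\alpha+Z_w^\beta)$, because the copy of $Z_w$ with label $w$ has mean zero. These contribute $\rho_{i(w)}s'_w$ and $g_{w''}s'_w$ respectively, which proves the claim.

Since $\mathbb E(Z_{w_0}^1-Z_{w_0}^2)^2=2$, we conclude that $L_I$ is given by (2) with $s'$ in place of $s$. The substitution $s\mapsto s'$ is a birational change of parameters. So $V_T$ has a monomial parametrization in the new coordinates. □

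For a caterpillar with leaves numbered along the spine, we can take
$$L_I=\tfrac12\,\mathbb E\Big[(X_h^1-X_h^2)(X_l^1-X_l^2)\prod_{i\in I\setminus\{h,l\}}(X_i^1+X_i^2)\Big],\qquad h=\min I,\quad l=\max I.$$
These coordinates are quadratic for every $n$. For $n=4$, quadratic toric coordinates also follow from the Cremona transformation for two-factor Segre varieties in [3, Section 4.1].

### 6.2. The lower bound

**Proposition 15.** *Every polynomial coordinate system which is toric for $T$ has degree at least $c$.*

*Proof.* Let $z$ be such a system, of degree $\delta$, and let $o=z^{-1}(0)$.

*Step 1: we may assume that $o$ is a product point.* Lemma 7, applied at any product point, shows that both terms of each binomial generator of $J_T$ have degree at least two in $z$. So every element of $J_T$ has zero differential at $o$. Applying this to the $2\times2$ minors of the matrices $N_e$ gives $\kappa_I(o)=0$ unless $I$ is a cherry.

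For a cherry $\{i,j\}$, consider the affine automorphism of $\mathbb A$ which adds $x\lambda_B$ to $\lambda_{B\cup\{i,j\}}$ for every $B$ disjoint from $\{i,j\}$. It adds $x\mu_B$ to $\mu_{B\cup\{i,j\}}$, where $\lambda_\emptyset=\mu_\emptyset=1$. By (1), it adds $x$ to $\kappa_{ij}$ and fixes the other cumulants. It preserves $V_T$, because in (3) the weight $\kappa_{ij}$ occurs in no other coordinate. Composing $z$ with such maps keeps it toric of degree $\delta$ and makes $o$ a product point.

Lemma 7 at $o$ now shows that $J_T$ is homogeneous in $z$. Write $\kappa_I$ as a polynomial in $z$ and let $y_I$ be its linear part. Then $y_I$ has degree at most $\delta$ on $\mathbb A$, and $y_I\equiv\kappa_I\pmod{\mathfrak m^2}$. The quadratic parts of the $2\times2$ minors of $N_e$ lie in $J_T$. Hence
$$Y_e=[y_{I\cup J}]\ \text{ has rank at most one on }V_T. \tag{13}$$

Let $C$ contain one leaf from each cherry. From now on we restrict to the points (2) with $\nu_i=\rho_i=0$ for $i\notin C$, and regard $y_I$ as a polynomial in the remaining parameters.

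*Step 2: if $i\in I\subseteq C$ and $|I|\ge2$, then $\rho_i$ divides $y_I$.* Let $u$ be the neighbour of $i$ and $e=uv$ the inner edge at $u$. Then $y_I$ is an entry of $Y_e$. Let $x$ be one of our points with $\rho_i=0$, and with nonzero $\rho$ on all inner edges and on the pendant edges of $C\setminus\{i\}$. It suffices to prove $Y_e(x)=0$. We work in the coordinates $(\nu,\kappa)$, in which $V_T$ is a cone with vertex $o$.

Represent $x$ by node weights as in the proof of Lemma 2. All weights at $u$ vanish. Replace the three weights at $u$ which involve $e$ by $\epsilon\alpha_1,\epsilon\alpha_2,\epsilon\alpha_3$. Replace the three weights at $v$ which involve $e$ by $\beta_1,\beta_2,\beta_3$. By (3) this gives a line $x+\epsilon w$ in $V_T$.

Choose leaves $j,k$ beyond the other two edges at $v$, taking a leaf of $C$ whenever the edge is inner. The columns $\{j\},\{k\},\{j,k\}$ of $N_e(w)$ form the matrix
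$$(\alpha_1,\alpha_2,\alpha_3)^{\mathsf T}\,(\beta_1r_j,\ \beta_2r_k,\ \beta_3r_jr_k),$$
where $r_j,r_k\ne0$ are the products of the weights along the paths beyond $v$. This is an arbitrary $3\times3$ matrix of rank at most one. Adding three such vectors gives a vector $w$ in the Zariski tangent space of $V_T$ at $x$ for which $N_e(w)$ has rank three.

As $V_T$ is a cone, $w$ is also tangent at $\tau x$ for $\tau\ne0$. The derivative of $Y_e$ at $\tau x$ in the direction $w$ tends to $N_e(w)$ as $\tau\to0$, so it has rank three for small $\tau$. But at a nonzero matrix, tangent vectors to the variety of matrices of rank at most one have rank at most two. By (13), $Y_e(\tau x)=0$ for all small $\tau$, and hence for $\tau=1$.

*Step 3: lowest order terms.* Give $\nu_i$ and $\rho_i$, $i\in C$, degree one, and the other parameters degree zero. Let $I\subseteq C$ with $|I|\ge2$. By Step 2, $y_I$ has no terms of degree below $|I|$. Its part $\bar y_I$ of degree $|I|$ is $\prod_{i\in I}\rho_i$ times a polynomial in the parameters of degree zero.

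Since $y_I\equiv\kappa_I\pmod{\mathfrak m^2}$, the difference $\bar y_I-\kappa_I$ is therefore a combination of products $\prod\kappa_B$ over partitions of $I$ into several blocks of size at least two. So $\bar y_I=\kappa_I$ for $|I|\le3$.

For $|I|\ge4$, take a split $A|B$ of $T|I$ with $|A|,|B|\ge2$, and take $j\in A$, $k\in B$. The terms of degree $|I|+2$ in a minor from (13) give
$$\bar y_I\,\bar y_{jk}=\bar y_{A\cup\{k\}}\,\bar y_{B\cup\{j\}}.$$
The cumulants satisfy the same relation and $\kappa_{jk}\neq0$. By induction $\bar y_I=\kappa_I$, and in particular $\bar y_C=\kappa_C$.

*Step 4: restriction to a line.* Let $q_\epsilon$ be the product point obtained from $o$ by adding $\epsilon$ to the means of the leaves in $C$. For $0<t<1$, the point $(1-t)o+tq_\epsilon$ is given by (2) with $\rho_e=1$ on inner edges and
$$\nu_i=t\epsilon,\quad\rho_i=\epsilon\sqrt{t(1-t)}\quad(i\in C),\qquad s_v=\frac{1-2t}{\sqrt{t(1-t)}}.$$
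For probability distributions this is the process with all inner variables equal. The identity is polynomial in $\epsilon$ and in the means of $o$, so it holds in general.

By Step 3, the coefficient of $\epsilon^c$ in $y_C((1-t)o+tq_\epsilon)$ is $t(1-t)(1-2t)^{c-2}$. This has degree $c$ in $t$, while the point is an affine function of $t$. Therefore $\delta\ge c$. □

## 7. Discussion

Tree cumulants can be improved in both of the directions considered here, and Theorems 4 and 5 give the exact limits. At least $(2n-5)!!/F_{n-1}$ polynomial coordinate systems are needed to make every trivalent tree model toric in one of them. The degree has a statistical meaning too. A polynomial of degree $d$ in the cell probabilities has an unbiased estimator from $d$ independent observations and none from fewer. So the number of cherries is the least sample size from which a full toric polynomial coordinate system can be estimated without bias over the whole simplex. The two optima are attained by different constructions, and we do not claim that one system attains both.

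We have shown that admissibility is necessary for common toric coordinates, and that it gives the correct maximum. We do not know whether it is sufficient. In particular we do not know whether every pair of trivalent trees has common toric coordinates, which would be useful for two-tree mixtures. Theorem 4(ii) also leaves open rational changes of coordinates which fail to be local isomorphisms at every product point.

Finally, by a result of Kelk and Stamoulis [8], $F_{n-1}$ is also the number of terms in (1) for $I=[n]$, whatever the trivalent tree. A proof of Proposition 13 which explains this coincidence would be of interest.

## References

[1] E. S. Allman, S. Petrović, J. A. Rhodes, and S. Sullivant, *Identifiability of two-tree mixtures for group-based models*, IEEE/ACM Trans. Comput. Biol. Bioinform., 8 (2011), pp. 710–722.

[2] H.-J. Bandelt and A. W. M. Dress, *A canonical decomposition theory for metrics on a finite set*, Adv. Math., 92 (1992), pp. 47–105.

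[3] C. Ciliberto, M. A. Cueto, M. Mella, K. Ranestad, and P. Zwiernik, *Cremona linearizations of some classical varieties*, arXiv:1403.1814.

[4] S. N. Evans and T. P. Speed, *Invariants of some probability models used in phylogenetic inference*, Ann. Statist., 21 (1993), pp. 355–377.

[5] I. J. Good, *A new formula for cumulants*, Math. Proc. Cambridge Philos. Soc., 78 (1975), pp. 333–337.

[6] J. Groeneveld, R. J. Boel, and P. W. Kasteleyn, *Correlation-function identities for general planar Ising systems*, Physica A, 93 (1978), pp. 138–154.

[7] T. Kahle and J. Vill, *Efficiently deciding if an ideal is toric after a linear coordinate change*, preprint, 2024.

[8] S. Kelk and G. Stamoulis, *A note on convex characters, Fibonacci numbers and exponential-time algorithms*, arXiv:1508.02598.

[9] A. Maraj and A. Pal, *Symmetry Lie algebras of varieties with applications to algebraic statistics*, preprint, 2023.

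[10] M. Mella and E. Polastri, *Equivalent birational embeddings*, Bull. Lond. Math. Soc., 41 (2009), pp. 89–93.

[11] M. Michałek, L. Oeding, and P. Zwiernik, *Secant cumulants and toric geometry*, Int. Math. Res. Not., (2015), pp. 4019–4063.

[12] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[13] C. Semple and M. Steel, *Phylogenetics*, Oxford University Press, 2003.

[14] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.

[15] B. Sturmfels and S. Sullivant, *Toric ideals of phylogenetic invariants*, J. Comput. Biol., 12 (2005), pp. 204–228.

[16] B. Sturmfels and P. Zwiernik, *Binary cumulant varieties*, Ann. Comb., 17 (2013), pp. 229–250.

[17] P. Zwiernik, *L-cumulants, L-cumulant embeddings and algebraic statistics*, J. Algebr. Stat., 3 (2012), pp. 11–43.

[18] P. Zwiernik and J. Q. Smith, *The geometry of independence tree models with hidden variables*, early version of arXiv:0904.1980. Statement numbers refer to this version.

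[19] P. Zwiernik and J. Q. Smith, *Tree cumulants and the geometry of binary tree models*, Bernoulli, 18 (2012), pp. 290–321.
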